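# Lower bounds for the value of an inverse-positive linear game and the postage stamp problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a self-dual cone in a real inner product space of finite dimension $n\ge 2$, and let $e$ be an interior point of $K$. For an invertible linear transformation $L$ with $L^{-1}(K)\subseteq K$, Gowda [2] bounded the value of the linear game $(L,e)$ from above by a multiple of $\mu(L)$, the least modulus of an eigenvalue of $L$. We determine the exponents $m\ge1$ for which a reverse inequality
$$v(L,e)\ \ge\ c\,\mu(L)^m/\|L\|^{m-1}$$
holds for all such $L$, with $c>0$ independent of $L$. On an irreducible symmetric cone of rank $r$, the least exponent solves a real version of the restricted postage stamp problem: it is one more than the largest diameter of a sumset $A+A$ with no gap longer than one, where $A$ consists of at most $r$ real numbers. It equals $3,5,9,13,17,21$ for $r=2,\dots,7$ and grows quadratically in $r$. For the **Z**-transformations in this class, the least exponent on the same cone is $2r-1$. As $K$ ranges over all self-dual cones of dimension $n\ge3$, the critical exponent takes exactly the values in $[3,n]$.

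*MSC:* 91A05, 15B48, 17C20, 11B13

*Keywords:* Self-dual cone, Value, Completely mixed game, Symmetric cone, **Z**-transformation, Additive basis

## 1. Introduction

This paper concerns the spectral bounds on the value of a linear game obtained by Gowda in [2]. Let $V$ be a real inner product space of finite dimension $n\ge2$ and let $K$ be a self-dual cone in $V$ with interior $K^\circ$. For $e\in K^\circ$, put $\Delta(e):=\{x\in K:\langle x,e\rangle=1\}$. Gowda and Ravindran [4] associate with a linear transformation $L$ on $V$ the zero-sum game $(L,e)$ with strategy set $\Delta(e)$ and pay-off $\langle L(x),y\rangle$. Its value is
$$v(L,e):=\max_{x\in\Delta(e)}\min_{y\in\Delta(e)}\langle L(x),y\rangle ,$$
and the game is *completely mixed* if all optimal strategies lie in $K^\circ$.

Call $L$ *inverse-positive* if it is invertible and $L^{-1}(K)\subseteq K$. By [2, Theorem 8], these are, up to sign, precisely the invertible transformations whose games are completely mixed for every $e$. They include the positive stable **Z**-transformations (see Section 2). With $\rho$ denoting the spectral radius, let $\mu(L):=1/\rho(L^{-1})$. Theorem 10 of [2] states that an inverse-positive $L$ satisfies
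$$0<v(L,e)\le\delta(e)\,\mu(L),\qquad \delta(e):=\max_{x,y\in\Delta(e)}\langle x,y\rangle. \tag{1}$$
The constant $\delta(e)$ cannot be lowered (see the remarks in Section 3). On the left side, however, (1) asserts only positivity. We ask for which $m\ge1$ there is a $c>0$ such that
$$v(L,e)\ \ge\ c\,\mu(L)\left(\frac{\mu(L)}{\|L\|}\right)^{m-1} \tag{2}$$
for every inverse-positive $L$. Since $\mu(L)\le\|L\|$, a smaller $m$ gives a stronger statement. The infimum of the admissible $m$ does not depend on $e$; we denote it by $\alpha(K)$.

We consider three questions: (i) what $\alpha(K)$ is for a symmetric cone, (ii) whether **Z**-transformations on such a cone obey a better bound, and (iii) which numbers occur as $\alpha(K)$.

Our main tool, Theorem 4, shows that (2) is equivalent to an inequality for the widths of the order intervals of $K$. For (i), it gives
$$\alpha(K)=1+\sup\{\operatorname{diam}(A+A):A\subset R,\ 1\le |A|\le r,\ A+A\text{ has no gap longer than }1\}$$
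when $K$ is irreducible of rank $r$, and a similar formula when $K$ is reducible. With $A$ confined to the integers, this is the extremal problem for restricted additive 2-bases, which goes back to Rohrbach [9]; see also Kohonen [7]. For (ii), the least exponent for positive stable **Z**-transformations is $2r-k$, where $k$ is the number of irreducible summands of $K$. On an irreducible cone the two exponents differ exactly when $r\ge4$. For (iii), the possible values in dimension $n\ge3$ fill the interval $[3,n]$.

The exponent $m=n$ is always admissible because of the classical inequality $\|L^{-1}\|\le\|L\|^{n-1}/|\det L|$. For matrix games nothing better is true, so the above distinctions do not arise there. For the Lyapunov transformations $X\mapsto AX+XA^T$ on $r\times r$ matrices, the exponent $2r-1$ follows from the bounds on $\exp(tA)$ given by Schur triangularization [12]. For one fixed cone-preserving map, the growth of the resolvent at the spectral radius is governed by the index of that eigenvalue, whose relation to the faces of the cone is surveyed by Tam [11]. Inequality (2) asks instead for a constant that serves all transformations at once. The sequel [3] to [2] treats a different question, complete mixing for **Z**-transformations of value zero.

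## 2. Preliminaries

We write $x\ge y$ when $x-y\in K$ and $x>y$ when $x-y\in K^\circ$. The closed unit ball of $V$ is $\mathbb B$, and $ab^T$ is the transformation $z\mapsto\langle z,b\rangle a$. For nonnegative quantities, $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $K$, $e$ and the exponent under discussion. We write $a\asymp b$ when $a\lesssim b\lesssim a$.

A transformation $P$ is *positive* if $P(K)\subseteq K$. A transformation $L$ is a **Z**-*transformation* if $\langle L(x),y\rangle\le0$ for all orthogonal $x,y\in K$. The least real part of an eigenvalue of $L$ is $\tau(L)$, and $L$ is *positive stable* if $\tau(L)>0$. For $x>0$, the order interval $[-x,x]:=\{z:-x\le z\le x\}$ is the unit ball of the norm
$$\|z\|_x=\max_{y\in\Delta(x)}|\langle z,y\rangle|.$$
The same symbol denotes the induced operator norm.

We shall use the following known results.

**Theorem 1.**

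(a) [2, Theorems 2 and 8] *If $L$ is inverse-positive, then $v(L,e)=1/\langle L^{-1}(e),e\rangle$.*

(b) [10, Theorems 3 and 6] *$L$ is a **Z**-transformation if and only if $\exp(-tL)$ is positive for all $t\ge0$. In this case $\tau(L)$ is an eigenvalue of $L$.*

(c) (John's theorem [5]) *For each $x>0$ there is a self-adjoint positive definite $G$ with $G(\mathbb B)\subseteq[-x,x]\subseteq\sqrt n\,G(\mathbb B)$.*

By (b), a positive stable **Z**-transformation has the positive inverse $\int_0^\infty\exp(-tL)\,dt$, and $\mu(L)=\tau(L)$.

A positive $P$ satisfies $\|P\|_x=\|P(x)\|_x$. Hence
$$\|P\|\asymp\|P(e)\|\asymp\langle P(e),e\rangle , \tag{3}$$
and for inverse-positive $L$ we obtain
$$v(L,e)\asymp 1/\|L^{-1}\|. \tag{4}$$

We define the *widths* of $x>0$ by
$$w_i(x):=\max_{\dim E=i}\ \min_{0\ne z\in E}\frac{\|z\|}{\|z\|_x}\qquad(1\le i\le n),$$
where $E$ runs over subspaces of $V$. Thus $w_i(x)$ is the radius of the largest $i$-dimensional ball centered at $0$ in $[-x,x]$. Each $w_i$ is monotone and positively homogeneous in $x$, and hence continuous on $K^\circ$. Also, $w_n(x)$ is the distance from $x$ to the boundary of $K$, and $w_1(x)=\|x\|$ because $\langle x-z,x+z\rangle\ge0$ for $z\in[-x,x]$.

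If $G$ is self-adjoint with eigenvalues $g_1\ge\dots\ge g_n>0$, the Courant–Fischer theorem gives
$$a\,G(\mathbb B)\subseteq[-x,x]\subseteq b\,G(\mathbb B)\quad\Longrightarrow\quad a g_i\le w_i(x)\le b g_i. \tag{5}$$
Finally, we put
$$\kappa(x):=\frac{w_1(x)}{w_n(x)}\qquad\text{and}\qquad\gamma(x):=\max_{1\le i<n}\frac{w_i(x)}{w_{i+1}(x)}.$$

## 3. A criterion for the lower bound

We first construct a game from each interior point of $K$.

**Theorem 2.** *For every $x>0$ there is an inverse-positive $L$ with*
$$\mu(L)\gtrsim1,\qquad\|L\|\lesssim\gamma(x),\qquad\|L^{-1}\|\gtrsim\kappa(x).$$

**Proof.** Take $G$ from Theorem 1(c). We use coordinates in an orthonormal basis $b_1,\dots,b_n$ of eigenvectors of $G$, with eigenvalues $g_1\ge\dots\ge g_n$. The cone $K':=G^{-1}(K)$ has dual $G(K)$. The vector $u_0:=G^{-1}(x)$ satisfies $\|u_0\|\le\sqrt n$ and $u_0+\mathbb B\subseteq K'$.

The polar of $G^{-1}([-x,x])$ is the convex hull of $\pm G(\Delta(x))$, and it lies between $n^{-1/2}\mathbb B$ and $\mathbb B$. So we can write $b_i=y_i^+-y_i^-$ with $y_i^\pm\in G(K)$ and $\|y_i^+\|+\|y_i^-\|\le\sqrt n$. Then $y_0:=\sum_i(y_i^++y_i^-)$ satisfies $\|y_0\|\le n^{3/2}$ and $y_0+\mathbb B\subseteq G(K)$.

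Move each coordinate of $u_0$ and $y_0$ away from zero by $1/(2\sqrt n)$. The resulting vectors $u$ and $y$ have all coordinates of modulus $\asymp1$, and
$$u+\tfrac12\mathbb B\subseteq K',\qquad y+\tfrac12\mathbb B\subseteq G(K).$$
The second inclusion gives $\langle z,y\rangle\ge\|z\|/2$ for $z\in K'$. Consequently, if $\|E\|\le1/4$ and $0\ne z\in K'$, then
$$(uy^T+E)(z)=\langle z,y\rangle\Big(u+\frac{E(z)}{\langle z,y\rangle}\Big)\in K'.$$
We may therefore fix $\theta\in(0,1)$, depending only on $n$, so close to $1$ that the matrix $Q:=[u_i\,\theta^{|i-j|}\,y_j]$ maps $K'$ into itself.

The Kac–Murdock–Szegő matrix $[\theta^{|i-j|}]$ (see [6]) has a tridiagonal inverse: apart from the factor $(1-\theta^2)^{-1}$, its diagonal is $(1,1+\theta^2,\dots,1+\theta^2,1)$ and its adjacent entries are $-\theta$. Hence $Q^{-1}$ is tridiagonal, with entries of modulus $\lesssim1$.

Let $L:=GQ^{-1}G^{-1}$. Its entries are $g_i(Q^{-1})_{ij}/g_j$ and vanish for $|i-j|>1$, so $\|L\|\lesssim\gamma(x)$ by (5). The inverse $GQG^{-1}$ maps $K$ into itself and has spectral radius at most $\|Q\|\lesssim1$. Its $(1,n)$ entry has modulus $\asymp g_1/g_n\asymp\kappa(x)$. $\square$

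The next result shows that, up to constants, these games are the worst possible.

**Theorem 3.** *If $L$ is inverse-positive and $\mu(L)=1$, then there is an $x>0$ with*
$$\gamma(x)\lesssim\|L\|\qquad\text{and}\qquad\|L^{-1}\|\lesssim\kappa(x).$$

**Proof.** Put
$$P:=L^{-1},\qquad T:=(L-\tfrac12I)^{-1}=\sum_{j\ge0}2^{-j}P^{j+1},\qquad x:=e+T(e).$$
Both $T$ and $T-P$ are positive, so (3) gives $\|T\|\gtrsim\|P\|\ge1$.

We claim that $\|T\|_x\lesssim1$. For $y\in K$ and complex $|t|<1$, let
$$f(t):=\sum_{j\ge0}t^j\langle P^{j+1}(e),y\rangle .$$
Then $f(\frac12)=\langle T(e),y\rangle$ and $f'(\frac12)=\langle T^2(e),y\rangle$. By Cramer's rule, $f=p/q$, where $q(t)=\det(I-tP)$ and $p$ is a polynomial of degree less than $n$.

On the circle $|t|=\frac12$ we have $|f(t)|\le f(\frac12)$, because the coefficients of $f$ are nonnegative. There we also have $2^{-n}\le|q(t)|\le(3/2)^n$, because $\rho(P)=1$. By Cauchy's estimates, the coefficients of $p$ have modulus $\lesssim f(\frac12)$ and those of $q$ have modulus $\lesssim1$. From $f'=(p'-fq')/q$ we get $f'(\frac12)\le Cf(\frac12)$, with $C$ depending only on $n$. As $y\in K$ is arbitrary, $T^2(e)\le C\,T(e)$. Thus $T(x)\le(1+C)x$, which proves the claim.

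Now take $G$ for this $x$ from Theorem 1(c), with eigenvalues $g_1\ge\dots\ge g_n$. By the claim, $T=GQG^{-1}$ with $\|Q\|\lesssim1$, so $\|T\|\lesssim g_1/g_n$. On the other hand, $g_1\le\|x\|\lesssim\|T\|$, and $g_n\gtrsim1$ because $x\ge e$. Hence
$$\|T\|\asymp g_1/g_n\asymp\kappa(x). \tag{6}$$
In particular, $\|L^{-1}\|\lesssim\kappa(x)$.

It remains to show, for each $i<n$, that $d:=g_i/g_{i+1}\lesssim\|L\|$. In the eigenbasis of $G$, partition $T$ into four blocks after the $i$th row and column. From $T=GQG^{-1}$,
$$\|T_{11}\|\lesssim g_1/g_i,\qquad\|T_{22}\|\lesssim g_{i+1}/g_n,\qquad\|T_{21}\|\lesssim1/d. \tag{7}$$
If $\|T_{21}\|\ge1/(4\|L\|)$, we are done. Otherwise, let $U$ be obtained from $T$ by replacing $T_{21}$ with zero. Since $\|L\|\ge1$, we have $\|T^{-1}\|\le2\|L\|$. So $U$ is invertible, with $\|U^{-1}\|\le4\|L\|$. The formula for the inverse of a block triangular matrix gives $T_{12}=-T_{11}(U^{-1})_{12}T_{22}$, whence
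$$\|T_{12}\|\lesssim\|L\|\,\frac{g_1}{g_i}\,\frac{g_{i+1}}{g_n}=\frac{\|L\|}{d}\,\frac{g_1}{g_n}.$$
By (7), the other three blocks satisfy the same bound, and therefore so does $T$. Comparison with (6) yields $d\lesssim\|L\|$. $\square$

**Theorem 4.** *For $m\ge1$, the following are equivalent:*

(i) *There is a $c>0$ such that (2) holds for all inverse-positive $L$.*

(ii) *$\kappa(x)\lesssim\gamma(x)^{m-1}$ for all $x>0$.*

**Proof.** Assume (i), and apply it to the transformation of Theorem 2. By (4), $1/\kappa(x)\gtrsim v(L,e)\gtrsim\gamma(x)^{1-m}$.

Assume (ii). Both sides of (2) are positively homogeneous in $L$, so we may take $\mu(L)=1$. Theorem 3 then gives $\|L^{-1}\|\lesssim\|L\|^{m-1}$, and (4) gives (2). $\square$

**Remarks.** Let $u\in\Delta(e)$ have maximal norm, so that $\|u\|^2=\delta(e)$. The **Z**-transformations $L=(\varepsilon I+uu^T)^{-1}$ satisfy
$$\frac{v(L,e)}{\mu(L)}=\frac{\varepsilon+\delta(e)}{1+\varepsilon\|e\|^2}\to\delta(e)\qquad(\varepsilon\downarrow0).$$
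Thus the upper bound (1) is sharp.

Theorem 10 of [2] also gives $0\le v(L,e)\le\delta(e)\rho(L)$ for positive $L$. This has no reverse of the type (2): for a nonzero boundary point $u$ of $K$, the transformation $L=uu^T$ has value zero, although $\rho(L)=\|L\|$.

## 4. Symmetric cones and additive bases

In this section and the next, $K$ is a symmetric cone. We use the following facts from [1, Chapters III and IV].

The space $V$ is a Euclidean Jordan algebra with unit $\mathbf 1$, and $K$ is its cone of squares. It is an orthogonal sum of simple ideals $V_1,\dots,V_k$ of ranks $r_1,\dots,r_k$, and its rank is $r=\sum r_\ell$. Every $x>0$ can be written as $\sum x_ic_i$, with $x_i>0$ and $c_1,\dots,c_r$ a Jordan frame. Exactly $r_\ell$ members of the frame lie in $V_\ell$. In the Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$, the space $V_{ij}$ is nonzero if and only if $c_i$ and $c_j$ lie in the same simple ideal. For $b=\sum b_ic_i$, the quadratic representation $U_b$ is positive and acts on $V_{ij}$ as multiplication by $b_ib_j$. It maps $K$ onto $K$ when $b$ is invertible.

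For a finite nonempty $S\subset R$, let $\operatorname{gap}S$ be the largest distance between neighboring elements (zero for a singleton). Define
$$\nu(r_1,\dots,r_k):=\sup\Big\{\operatorname{diam}S:\ S=\bigcup_{\ell=1}^k(A_\ell+A_\ell),\ A_\ell\subset R,\ 1\le|A_\ell|\le r_\ell,\ \operatorname{gap}S\le1\Big\}.$$
This is finite, since such an $S$ has $\operatorname{diam}S\le|S|-1$.

**Theorem 5.** *On a symmetric cone, (2) holds for all inverse-positive $L$, with some $c>0$, if and only if $m\ge1+\nu(r_1,\dots,r_k)$.*

**Proof.** Write $\nu=\nu(r_1,\dots,r_k)$ and $x=\sum\exp(2a_i)c_i$. Let $A_\ell:=\{a_i:c_i\in V_\ell\}$ and $S:=\bigcup(A_\ell+A_\ell)$. The self-adjoint transformation $U_{x^{1/2}}$ maps $[-\mathbf 1,\mathbf 1]$ onto $[-x,x]$, and its spectrum is $\exp(S)$. By (5),
$$\kappa(x)\asymp\exp(\operatorname{diam}S),\qquad\gamma(x)\asymp\exp(\operatorname{gap}S).$$
By scaling, $\operatorname{diam}S\le\nu\operatorname{gap}S$. Hence condition (ii) of Theorem 4 holds when $m-1\ge\nu$.

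If $m-1<\nu$, choose the $a_i$ so that $\operatorname{gap}S\le1$ and $\operatorname{diam}S>m-1$. Replacing $a_i$ by $ta_i$ and letting $t\to\infty$, we see that condition (ii) fails. $\square$

**Example.** Let $K$ be the cone of positive semidefinite real $4\times4$ matrices. For $A=\{0,1,3,4\}$ we have $A+A=\{0,1,\dots,8\}$. Apply Theorem 2 to $x=\operatorname{diag}(1,t^2,t^6,t^8)$, $t\ge1$, and divide the resulting transformation by $t$. This gives inverse-positive $L_t$ with
$$\|L_t\|\lesssim1,\qquad\mu(L_t)\gtrsim t^{-1},\qquad v(L_t,e)\lesssim t^{-9}.$$
By Theorem 6 below, **Z**-transformations with the first two properties have value $\gtrsim t^{-7}$.

In the next result, the lower estimate in (b) uses Rohrbach's type of basis [9], and the upper estimate adapts Moser's Fourier argument [8] to real sets.

**Corollary 1.** *Let $K$ be an irreducible symmetric cone of rank $r$.*

(a) *$\alpha(K)=3$ for $r=2$, and $\alpha(K)=4r-7$ for $3\le r\le7$.*

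(b) *For all $r\ge3$,*
$$\frac{(r+3)^2}{4}-4\ \le\ \alpha(K)\ \le\ \frac49r^2+r+15.$$

**Proof.** We have $\alpha(K)=1+\nu(r)$. For the upper estimates, let $\operatorname{gap}(A+A)\le1$. After a translation, list $A$ as $0=a_1\le\dots\le a_r$, allowing repetitions.

(a) No sum lies above $2a_j$ and below $a_{j+1}$, so $a_{j+1}\le2a_j+1$. Thus $a_2\le1$ and $a_3\le3$. If $a_4>5$, then $a_3>2$, and both $2a_3$ and $a_4$ exceed $a_2+a_3+1$. This leaves a gap longer than one after $a_2+a_3$. Hence $a_j\le2j-3$ for $2\le j\le\min\{4,r\}$.

The same holds for the reflected set $a_r-A$. For $3\le r\le7$, write $r+1=j+j'$ with $j,j'\in\{2,3,4\}$. Then
$$a_r=a_j+(a_r-a_{r+1-j'})\le2r-4.$$
So $\nu(r)\le4r-8$. Equality is attained by the set consisting of $0$, $2r-4$ and the odd numbers between them. Clearly $\nu(2)=2$.

(b) Let $p$ be an integer nearest to $(r+3)/4$, and put $q:=r+1-2p\ge0$ and $M:=p(q+2)-2$. The set
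$$A=\{0,\dots,p-1\}\cup\{p-1+jp:0\le j\le q\}\cup\{M-p+1,\dots,M\}$$
has $r$ elements. Sums from its first two parts cover $0,\dots,M$. Since $A=M-A$, it follows that $A+A=\{0,\dots,2M\}$. Therefore
$$\nu(r)\ge2p(r+3-2p)-4\ge\frac{(r+3)^2}{4}-5.$$

For the upper estimate, let $D:=2a_r$ and $N:=\lfloor D\rfloor$. We may assume $N\ge3$. Each interval $((j-1)D/N,\ jD/N]$, $1\le j\le N$, contains a sum $\sigma_j\in A+A$. Comparison with the $N$th roots of unity gives
$$\Big|\sum_{j=1}^N\exp(2\pi \mathrm{i}h\sigma_j/D)\Big|\le4\pi\qquad(h=1,2).$$
Let $F_h:=\sum_{j=1}^r\exp(2\pi\mathrm{i}ha_j/D)$. The $\sigma_j$ account for $N$ of the $r(r+1)/2$ unordered pairs of indices, so
$$|F_h|^2\le2\Big(\frac{r(r+1)}2-N+4\pi\Big)+r.$$
The angles $2\pi a_j/D$ lie in $[0,\pi]$, where $2\sin\phi+\cos2\phi\ge1$. Thus $r\le2|F_1|+|F_2|$, and $|F_h|\ge r/3$ for some $h$. It follows that $N\le\frac49r^2+r+4\pi$. Since $1+D<N+2$, the estimate follows. $\square$

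**Remarks.** If $A$ is confined to the integers, $\nu(r)$ becomes the extremal restricted range $n_2^*(r-1)$, tabulated for $r\le42$ in [7]. So $\nu(r)\ge n_2^*(r-1)$, with equality for $2\le r\le7$ by (a). We do not know whether equality always holds, and we have no closed formula for $\nu(r)$. Each $\nu(r)$ can be computed by solving one linear program for each ordering of the sums $a_i+a_j$.

## 5. Z-transformations on symmetric cones

**Theorem 6.** *Let $K$ be a symmetric cone of rank $r$ with $k$ irreducible summands. For every $e>0$ and every positive stable **Z**-transformation $L$,*
$$v(L,e)\ \ge\ \frac{8\,\|L\|_e}{16^{r}\,\langle e,e\rangle}\left(\frac{\tau(L)}{10\,\|L\|_e}\right)^{2r-k}.$$
*For $m<2r-k$, there is no $c>0$ such that (2) holds for all these transformations.*

**Proof.** We may normalize so that $\|L\|_e=1$. Put $\tau:=\tau(L)\le1$ and $\varepsilon:=\tau/10$. By Theorem 1(a), it suffices to prove
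$$L^{-1}(e)\le2\cdot16^{r-1}\varepsilon^{k-2r}\,e. \tag{8}$$
Conjugating $L$ by $U_{e^{1/2}}$, we may assume in (8) that $e=\mathbf 1$.

The transformation $P:=(I+\frac12L)^{-1}$ is positive and $\|P\|_{\mathbf 1}\le2$. The vector $x:=(L-\frac\tau2I)^{-1}(\mathbf 1)>0$ satisfies $L(x)\ge\frac\tau2x$. Hence
$$P(x)\le(1+\tau/4)^{-1}x\le(1-2\varepsilon)x.$$
We shall replace $x$ by a vector that satisfies a similar inequality and stays away from the boundary of $K$.

Write $x=\sum x_ic_i$ with $x_1\ge\dots\ge x_r>0$. Let $d_i:=1$ if $c_i$ is the last member of the frame in its simple ideal, and $d_i:=2$ otherwise. Put
$$z_j:=\sum_{i\ge j}(x_i/x_j)\,c_i,$$
so that $c_j\le z_j\le\mathbf 1$ and $z_j\le x/x_j$. We claim that
$$P(z_j)\le(1-\varepsilon)z_j+4\sum_{i<j}\varepsilon^{1-d_i}c_i. \tag{9}$$

Let $y:=P(z_j)$. Then $0\le y\le2\cdot\mathbf 1$ and $y\le(1-2\varepsilon)x/x_j$. Put $f:=\sum_{i\ge j}c_i$, $f':=\mathbf 1-f$ and $b:=\varepsilon^{1/2}f-\varepsilon^{-1/2}f'$. Written out in the Peirce decomposition, $U_b(y)\ge0$ is the first inequality in
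$$y\le(1+\varepsilon)U_f(y)+(1+\varepsilon^{-1})U_{f'}(y)\le(1-\varepsilon)z_j+4\varepsilon^{-1}f'. \tag{10}$$
The second follows from the two upper bounds on $y$.

We check (9) in each simple ideal. If the ideal contains some $c_i$ with $i\ge j$, then all its $c_i$ with $i<j$ have $d_i=2$, and (10) applies. In every other ideal, $y\le2\cdot\mathbf 1$ suffices. This proves (9).

Now let $s_1:=1$, $s_{i+1}:=s_i\varepsilon^{d_i}/16$ and $z:=\sum s_jz_j$. Then $s_r=16^{1-r}\varepsilon^{2r-k-1}$ and
$$s_r\mathbf 1\le\sum s_ic_i\le z\le2\cdot\mathbf 1.$$
Since $\sum_{j>i}s_j\le2s_{i+1}$, (9) gives
$$P(z)\le(1-\varepsilon)z+\frac\varepsilon2\sum_{i<r}s_ic_i\le\Big(1-\frac\varepsilon2\Big)z.$$
Therefore $LP(z)=2(z-P(z))\ge\varepsilon s_r\mathbf 1$. Applying $L^{-1}$, we get $\varepsilon s_rL^{-1}(\mathbf 1)\le P(z)\le2\cdot\mathbf 1$, which is (8).

We turn to sharpness. By the classification of simple algebras [1, Chapter V], $V_\ell$ contains the real symmetric $r_\ell\times r_\ell$ matrices as a subalgebra with the same unit $\mathbf 1_\ell$. Let $J$ be the upper triangular nilpotent Jordan block of order $r_\ell$, and let $B:=J+J^T$ and $H:=\operatorname{diag}(1,\dots,r_\ell)$. With $M_a$ denoting Jordan multiplication by $a$ on $V_\ell$, put
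$$N_\ell:=M_B+2(M_BM_H-M_HM_B).$$
Every $M_a$ belongs to the Lie algebra of the automorphism group of $K\cap V_\ell$, and hence so does $N_\ell$. Thus $\exp(sN_\ell)$ is positive on $V_\ell$.

Since $BH-HB=J-J^T$, we have $N_\ell(X)=JX+XJ^T$ on the subalgebra. So $\exp(sN_\ell)(\mathbf 1_\ell)=\exp(sJ)\exp(sJ^T)$, a polynomial in $s$ of degree $2r_\ell-2$. By (3),
$$\|\exp(sN_\ell)\|\asymp\langle\exp(sN_\ell)(\mathbf 1_\ell),\mathbf 1_\ell\rangle\asymp(1+s)^{2r_\ell-2}\qquad(s\ge0).$$
It follows that $\tau(-N_\ell)=0$. Integration against $\exp(-ts)$ gives $\langle(tI-N_\ell)^{-1}(\mathbf 1_\ell),\mathbf 1_\ell\rangle\asymp t^{1-2r_\ell}$ for $0<t\le1$.

Consider
$$L_t:=tI-(N_1\oplus\dots\oplus N_k)-\sum_{\ell<k}\mathbf 1_\ell\mathbf 1_{\ell+1}^T.$$
This is a block triangular **Z**-transformation with $\tau(L_t)=t$ and $\|L_t\|\lesssim1$. Back substitution gives
$$\langle L_t^{-1}(\mathbf 1_k),\mathbf 1_1\rangle=\prod_{\ell}\langle(tI-N_\ell)^{-1}(\mathbf 1_\ell),\mathbf 1_\ell\rangle\asymp t^{k-2r}.$$
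By (4), $v(L_t,e)\lesssim t^{2r-k}$. Letting $t\to0$ completes the proof. $\square$

For an irreducible cone, Corollary 1 gives $\alpha(K)=2r-1$ when $r=2,3$, and $\alpha(K)-(2r-1)\ge(r-3)(r+1)/4>0$ when $r\ge4$.

## 6. The range of the exponent

We return to general self-dual cones.

**Theorem 7.** *Let $n\ge3$. Every self-dual cone of dimension $n$ satisfies $3\le\alpha(K)\le n$. Conversely, every real $m\in[3,n]$ is the least admissible exponent in (2) for some self-dual cone of dimension $n$.*

**Proof.** Since $\kappa\le\gamma^{n-1}$, Theorem 4 gives $\alpha(K)\le n$.

For the lower bound, take $\|e\|=1$, so that $e\in\Delta(e)$. For $0<h<1$ and $a$ in the relative boundary of $\Delta(e)$, let $x:=(1-h)a+he$. Then $w_1(x)\asymp1$. Also $w_n(x)\asymp h$, because $x\ge he$ and $\|x-a\|\lesssim h$.

Let $\omega$ be the largest norm of a vector $z\in[-x,x]\cap e^\perp$. Every two-dimensional subspace meets $e^\perp$ nontrivially, so $w_2(x)\le\omega$. For a maximizing $z$, the parallelogram with vertices $\pm x,\pm z$ shows that $w_2(x)\gtrsim\omega$.

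If $a$ is nearest to $e$, then $\Delta(e)$ contains the ball in its hyperplane with center $e$ and radius $\|a-e\|$. Hence $\omega\ge\|a-e\|\sqrt{2h-h^2}$. If $a$ is farthest from $e$, the inclusion and the inequality are reversed. As $n\ge3$, the relative boundary of $\Delta(e)$ is connected. By continuity of $w_2$, for each $h$ some $a$ gives $w_2(x)\asymp h^{1/2}$. At this point $\gamma(x)\lesssim h^{-1/2}$ and $\kappa(x)\asymp h^{-1}$. By Theorem 4, $\alpha(K)\ge3$.

For the converse, put $p:=m-1$, $q:=p/(p-1)$ and
$$\beta_i:=\min\{i/p,\ 1/q\}\qquad(1\le i\le n-2).$$
Then $q\le1/\beta_i\le p$, and consecutive terms of $0,\beta_1,\dots,\beta_{n-2},1$ differ by at most $1/p$.

*Step 1: two conjugate functions.* Choose a smooth $\psi$ on $[0,\infty)$ with $\psi=0$ on $[0,\frac14]$, $\psi'>0$ on $(\frac14,\infty)$, $\psi(t)=t$ for $t\ge1$, and $\int_0^1\psi=\frac12$. Choose a smooth $\chi:R^{n-2}\to[0,1]$ that equals $1$ for $\|z\|\le\frac12$ and $0$ for $\|z\|\ge\frac34$. For $\eta>0$, let
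$$f(z):=\int_0^{\|z\|}\psi(t)\,dt+\eta\,\chi(z)\sum_i|z_i|^{1/\beta_i}.$$
This function is $C^1$. The Hessian of its first term is bounded, positive semidefinite, and uniformly positive definite for $\|z\|\ge\frac12$. The Hessian terms involving derivatives of $\chi$ are $O(\eta)$ and are supported in that region. We may therefore fix $\eta$ so small that, off the coordinate hyperplanes,
$$\sum_i\min\{1,|z_i|\}^{p-2}u_i^2\ \lesssim\ \langle\nabla^2f(z)u,u\rangle\ \lesssim\ \sum_i\min\{1,|z_i|\}^{q-2}u_i^2 .$$
Here $p-2\ge0$ and $-1<q-2\le0$. Taylor's formula with integral remainder gives, for all $z$ and all $\|u\|\le4$,
$$\|u\|^p\ \lesssim\ f(z+u)-f(z)-\langle\nabla f(z),u\rangle\ \lesssim\ \|u\|^q. \tag{11}$$
(Segments lying in a coordinate hyperplane are handled by continuity.) In particular, $f$ is convex.

Define
$$g(y):=\max_z\,\{-\langle y,z\rangle-f(z)\}.$$
By biconjugation, $f$ is obtained from $g$ by the same formula. Each $F\in\{f,g\}$ is convex, satisfies $F\ge0=F(0)$, and equals $\|z\|^2/2$ for $\|z\|\ge1$. Hence, for $t\ge\frac12$,
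$$F(z)\le t\iff\|z\|^2\le2t. \tag{12}$$
Moreover,
$$F(z+u)+F(z-u)-2F(z)\gtrsim\|u\|^p\qquad(\|u\|\le4). \tag{13}$$
For $f$ this follows from (11). For $g$, let $z$ be the maximizer for $y$, so that $\nabla f(z)=-y$. Test the maximum defining $g(y+u)$ at $z-c\|u\|^{p-2}u$, with $c>0$ small. The upper bound in (11) gives $g(y+u)-g(y)+\langle u,z\rangle\gtrsim\|u\|^p$. Adding the same inequality for $-u$ yields (13).

*Step 2: the cone.* In $R\times R\times R^{n-2}$, with the usual inner product, let
$$X:=\{(1,t,z):f(z)\le t\le2\},\qquad Y:=\{(s,1,z):g(z)\le s\le2\},$$
and let $K$ consist of all nonnegative multiples of points of $X\cup Y$. By (12), a point of $X$ with $t\ge\frac12$ is a multiple of a point of $Y$, and symmetrically. In particular, $X$ is the set of all points $(1,t,z)\in K$ with $t\le2$.

A point of $X$ and a point of $Y$ have nonnegative inner product, by the definition of $g$. This also covers two points of $X$, unless both have $t<\frac12$. In that case both have $\|z\|\le1$, and their inner product is again nonnegative. The same applies to $Y$. Thus $K$ is contained in its dual $K^*$.

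Conversely, let $0\ne(s,t,y)\in K^*$. Testing against $(1,0,0)$, $(0,1,0)$ and $(1,1,z)$ with $\|z\|\le\sqrt2$ gives $s,t\ge0$ and $\sqrt2\|y\|\le s+t$. By scaling and the symmetry between $f$ and $g$, we may assume $s\le t=1$, so that $\|y\|\le\sqrt2$. A maximizer $z$ for $g(y)$ either has $\|z\|\le1$ or equals $-y$. Hence $(1,f(z),z)\in X$, and
$$0\le s+f(z)+\langle y,z\rangle=s-g(y).$$
So $(s,1,y)\in Y$. We conclude that $K=K^*$.

*Step 3: the exponent $m$ is admissible.* Let $x>0$. This step uses only properties shared by $f$ and $g$, so we may assume $x=(1,t,z)$ with $t\le1$. Put $h:=t-f(z)\in(0,1]$. Then $w_1(x)\asymp1$, and $w_n(x)\gtrsim h$ because $f$ is Lipschitz on bounded sets.

Suppose $(0,a,u)\in[-x,x]$. Then $|a|\le t$, so $x\pm(0,a,u)\in X$. Thus $\|u\|\le2$ and $f(z\pm u)\le t\pm a$. By (13), $\|u\|^p\lesssim h$. The Lipschitz property then gives $|a|\lesssim h+\|u\|\lesssim h^{1/p}$. Every two-dimensional subspace contains a nonzero vector with first coordinate zero, so $w_2(x)\lesssim h^{1/p}$. Therefore
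$$\kappa(x)\lesssim h^{-1}\lesssim\big(w_1(x)/w_2(x)\big)^p\le\gamma(x)^{m-1},$$
and Theorem 4 applies.

*Step 4: no smaller exponent is admissible.* Let $x=(1,h,0)$ with $h>0$ small, and let $b_i$ be the coordinate vectors of $R^{n-2}$. The interval $[-x,x]$ contains $(1,0,0)$, $(0,h,0)$ and each $(0,0,(h/\eta)^{\beta_i}b_i)$.

Conversely, let $(s,t,z)\in[-x,x]$; changing sign if necessary, assume $s\ge0$. Then $s\le1$, $|t|\le h$ and $f(z/(1+s))\le2h$. For small $h$, the last inequality forces $\|z/(1+s)\|<\frac12$, and hence $|z_i|\lesssim h^{\beta_i}$.

By (5), the widths of $x$ are comparable to
$$1,\ h^{\beta_1},\ \dots,\ h^{\beta_{n-2}},\ h.$$
Thus $\kappa(x)\asymp h^{-1}$ and $\gamma(x)\lesssim h^{-1/p}$. Letting $h\to0$, we see from Theorem 4 that every exponent below $p+1=m$ fails. $\square$
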